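\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\Ks}{K^{\star}}
\newcommand{\Js}{J^{\star}}
\newcommand{\ty}{\tilde{y}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Threshold for the Sample Complexity of\\ Convex Programs with Multiple Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

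\begin{document}
\maketitle

\begin{abstract}
A convex program with $N$ chance constraints can be solved approximately from samples of the uncertainty, without a model of its distribution. The quality of the result can be measured by a factor $\kappa\geq1$: the returned point must be feasible at the violation level $\ep$, and it must cost no more than the optimum at the level $\ep/\kappa$. Suppose that each constraint has support rank $\rho$, so that it involves only $\rho$ linear functions of the decision. The existing scenario theory then asks for a total number of samples that is linear in $N$, even for feasibility alone.

This paper shows that the number of samples really needed has a sharp threshold at $\kappa=\rho$. For fixed $\rho\geq2$, it is of order $(\log N)/\ep$ for every $\kappa>\rho$. For every $\kappa\leq\rho$ it is at least of order $N/\ep$, whatever method is used. For $\kappa\geq3\rho$ the dependence on the rank is determined as well: the sample complexity is $\rho(\log N)/\ep$, up to a factor $\log\rho$. The upper bounds come from a compression theorem for points of large Tukey depth among solutions computed on random subsamples. It is also shown that the published support rank bound for sampling-and-discarding fails when removals are coupled across constraints.
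\end{abstract}

\section{Introduction}

Decisions in engineering and logistics often have to meet a long list of requirements. A single requirement usually concerns only a few features of the decision, such as the state of a plant at one time step or the flows at one node of a network. If the requirements are uncertain and known only through data, a basic question is how much data it takes to make a decision that is both safe and good.

\subsection{Chance-Constrained Optimization}

Let $\delta\in\Delta$ be a random uncertainty, let $\BX\subset\BR^d$ be compact and convex, and write $[N]:=\{1,\dots,N\}$. The program with multiple chance constraints (MCP) is
\begin{subequations}\label{eq:MCP}\begin{align}
\min_{x\in\BX}\quad&c\tp x,\\
\text{s.t.}\quad&V_i(x):=\Pr\bigl[f_i(x,\delta)>0\bigr]\leq\ep_i\qquad\forall\,i\in[N],
\end{align}\end{subequations}
where each $f_i$ is convex in $x$. The distribution of $\delta$ is unknown, but independent samples are available.

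Finitely many samples cannot determine the exact solution. A natural substitute is a point that is feasible for \eqref{eq:MCP} and costs no more than the optimum at the stricter levels $\ep_i/\kappa$. Such a point will be called a \emph{$\kappa$-solution}. The factor $\kappa$ measures conservatism, and it does not depend on the scaling of the cost or of the constraints.

\subsection{The Scenario Approach}

For a single chance constraint, enforcing $O(d/\ep)$ sampled constraints yields a feasible point with high confidence \cite{CC05,CG08,Cal10}. If more samples are drawn and some are discarded optimally, any fixed $\kappa>1$ can be reached \cite{CG11}; see also \cite{LA08}.

Schildbach, Fagiano, and Morari \cite{SFM} extended this approach to the MCP and introduced the \emph{support rank} of a constraint. They proved that $O((\rho+\log N)/\ep)$ samples per constraint of rank $\rho$ ensure feasibility, if every constraint receives its own independent samples. They also proposed sampling-and-discarding as a way to approach the true optimum. Later work exploits the structure of the uncertainty \cite{Zhang15}, optimizes the grouping of the constraints \cite{Frick}, and describes the risks of independently sampled constraints collectively \cite{Gar26,Cal26}. With separate samples, the total amount of data is linear in $N$. Merging the constraints into one does not help in high dimensions, since the merged constraint may have rank $N\rho$.

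Statistical learning theory gives sample sizes that are logarithmic in $N$, provided that each constraint has a bounded VC dimension \cite{ATC09}. This covers rank one, and constraints with a bounded number of linear rows. However, convex constraints can have infinite VC dimension already in rank two. Independence from the VC dimension is a main attraction of the scenario approach, and it is this general setting that is studied here.

\subsection{Novel Contributions}

The main result, Theorem \ref{thm:main}, locates the exact factor $\kappa$ at which the data requirement changes from linear to logarithmic in $N$. This factor is the support rank. Above it, one common data set of logarithmic size serves all constraints, in any dimension $d$. At or below it, no method can do with fewer than linearly many samples, even with unlimited computation.

The upper bounds are achieved as follows. A convexified discarding problem is solved on random subsamples of the data, and a point that lies deep inside the cloud of solutions is returned. The central step is Theorem \ref{thm:depth}, which holds for arbitrary data-dependent points in $\BR^\rho$. It bounds the true violation probability of deep points by the empirical one of slightly less deep points. The error is nearly linear in $\rho$ and logarithmic in the depth, and no margin or regularity is assumed.

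The lower bound rests on the observation that, for $\kappa\leq\rho$, some chance constraints can force the decision into an essentially discrete set of exponential size. Other constraints, of rank two, then have to identify the right element of this set. A simple instance of this coupling contradicts the Discarding Theorem of \cite{SFM}.

Several ingredients have earlier sources. Grammatico et al.\ \cite[Thm.\,1]{Gram} observed that taking a convex hull in $\BR^n$ multiplies violation probabilities by at most $n+1$; this is the origin of the factor $\rho$. Aggregation over subsamples is bagging \cite{Brei}, which was used for optimality gaps in \cite{LamQian}. Solutions on disjoint subsamples were aggregated by Radon points in \cite{Kamp}. The final union bound is a sample compression argument \cite{LW}. Further tools are credited where they are used.

The results concern data, not running time, and the constants have not been optimized.

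\subsection{Organization of the Paper}

Section \ref{sec:problem} states the assumptions, the main theorem, and the method. Section \ref{sec:structure} develops the geometry of deep points. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:example} gives the counterexample on constraint removal. Standard tools are listed in Appendix \ref{sec:tools}.

\section{Problem Formulation}\label{sec:problem}

This section defines the sample complexity of the MCP and describes the method behind the upper bounds. Logarithms are natural. The letter $C$ denotes absolute constants, and $C_\gamma$, $C_\eta$ denote constants that depend only on the subscript. Their values may change from line to line.

\subsection{Standing Assumptions}

An integer $\rho\geq2$ is given throughout.

\begin{assumption}[Convexity and Support Rank]\label{ass:rank}
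For each $i\in[N]$ there is a matrix $P_i\in\BR^{\rho\times d}$ such that $f_i(x,\delta)=g_i(P_ix,\delta)$, where $g_i(\cdot,\delta):\BR^\rho\to\BR$ is convex for every $\delta\in\Delta$.
\end{assumption}

\begin{assumption}[Feasibility]\label{ass:feas}
Some $x^0\in\BX$ satisfies $f_i(x^0,\delta)\leq0$ for all $i\in[N]$ and $\delta\in\Delta$.
\end{assumption}

\begin{assumption}[Sampling]\label{ass:iid}
The data $\delta^{(1)},\dots,\delta^{(K)}$ are independent copies of $\delta$.
\end{assumption}

Assumption \ref{ass:rank} says that each support rank \cite[Def.\,3.6]{SFM} is at most $\rho$. By compactness, Assumption \ref{ass:feas} says that every finite collection of sampled constraints is feasible, cf.\ \cite[Ass.\,2.4]{SFM}. As in \cite{SFM}, all events considered are assumed to be measurable. Note that $K$ is the total number of samples, and that a method may use any sample for any constraint.

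\subsection{Sample Complexity and the Threshold Theorem}

Let $\Js(\ep_1,\dots,\ep_N)$ be the optimal value of \eqref{eq:MCP}. It is attained, because each $V_i$ is lower semicontinuous by Fatou's lemma.

\begin{definition}[$\kappa$-Solution, Sample Complexity]
(a) A point $x\in\BX$ is a \emph{$\kappa$-solution} if $V_i(x)\leq\ep_i$ for all $i$ and $c\tp x\leq\Js(\ep_1/\kappa,\dots,\ep_N/\kappa)$.
(b) Let all levels equal $\ep$. The \emph{sample complexity} $\Ks=\Ks(N,\rho,\kappa,\ep)$ is the least $K$ with the following property. For all problem data $(d,\BX,c,\Delta,f_1,\dots,f_N)$ satisfying Assumptions \ref{ass:rank} and \ref{ass:feas}, there is a possibly randomized method which, for every distribution on $\Delta$, returns a $\kappa$-solution from $K$ samples with probability at least $1/2$.
\end{definition}

\begin{theorem}[Threshold Theorem]\label{thm:main}
Let $\rho\geq2$, $N\geq200\rho^2$, $0<\ep\leq1/16$, and $0<\gamma\leq1$. Then
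\begin{align*}
&\text{(a)}\quad\Ks\geq\frac{N\rho}{C\kappa^2\ep}&&\text{if }1\leq\kappa\leq\rho,\\
&\text{(b)}\quad\Ks\leq C_\gamma\,\frac{\rho\,(\log\rho)(\rho+\log N)}{\ep}&&\text{if }\kappa\geq(1+\gamma)\rho,\\
&\text{(c)}\quad\Ks\leq C\,\frac{\rho\,(\log\rho)(\log N)}{\ep}&&\text{if }\kappa\geq3\rho,\\
&\text{(d)}\quad\Ks\geq\frac{\rho\log N}{C\ep}&&\text{for every }\kappa\geq1.
\end{align*}
\end{theorem}

Thus, for fixed $\rho$ and $\kappa$, one has $\Ks=\Theta((\log N)/\ep)$ if and only if $\kappa>\rho$. For fixed $\kappa>1$, part (a) is tight up to a logarithm (Remark \ref{rem:linear}). Parts (c) and (d) differ by a factor $\log\rho$. It remains open whether this factor, or the additive $\rho$ in (b), can be removed. Individual levels and high confidence are covered by Theorem \ref{thm:sampling}.

\subsection{The Aggregated Scenario Approach}\label{sec:method}

\begin{definition}[Depth]
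The \emph{(Tukey) depth} of a point $y$ with respect to a random vector is the infimum of the probabilities of the closed half-spaces that contain $y$.
\end{definition}

Choose benchmark levels $\alpha_1,\dots,\alpha_N\geq0$, an accuracy $\gamma\in(0,1]$, and a residual probability $\theta\in(0,1)$. Put
\begin{equation}\label{eq:param}
\eta:=\frac{\gamma}{20},\qquad p:=\frac{\eta}{16},\qquad\tau_0:=\frac1{N\rho+2},\qquad
R_i:=(1+\eta)p\alpha_iK+\frac1\eta\log\frac{2N}{\tau_0\theta}.
\end{equation}
Let $\mu$ be the law of the random set $D\subset[K]$ that contains each index independently with probability $p$.

For $D\subset[K]$, let $\BX_i(D)$ be the set of $x\in\BX$ such that $f_i(x,\delta^{(j)})>0$ for at most $R_i$ indices $j\in D$. This set is compact and contains $x^0$. Let $x_D$ solve the convex program
\begin{equation}\label{eq:sub}
\min\ c\tp x\qquad\text{s.t.}\quad x\in\conv\BX_i(D)\quad\forall\,i\in[N],
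\end{equation}
with ties broken lexicographically. Thus $x_D$ depends only on the samples indexed by $D$.

Finally, let $\Pi x:=(c\tp x,P_1x,\dots,P_Nx)\in\BR^{N\rho+1}$. With the data fixed, consider the random vector $\Pi x_D$, where $D\sim\mu$. By the centerpoint theorem, some point has depth at least $\tau_0$. It lies in the convex hull of the points $\Pi x_D$, so it equals $\Pi\hat x$ for some $\hat x\in\BX$. Any such $\hat x$ is called an \emph{aggregated solution}.

Coordinate projections do not decrease depth. Hence $c\tp\hat x$ and $P_i\hat x$ have depth at least $\tau_0$ with respect to $c\tp x_D$ and $P_ix_D$, respectively.

\section{Structural Properties of Deep Points}\label{sec:structure}

In this section the data are fixed, and $(y_D)_{D\subset[K]}$ is an arbitrary family of points in $\BR^\rho$. As above, $0<\eta\leq1/20$ and $p=\eta/16$. For $\tau\in(0,1]$, let $T(\tau)$ be the set of points of depth at least $\tau$ with respect to $y_D$, $D\sim\mu$. Write $\ty:=(y,1)\in\BR^{\rho+1}$ for $y\in\BR^\rho$.

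Two facts are established. A deep point violates few samples (Lemma \ref{lem:viol}), and it lies in a set of deep points that has a short description (Lemma \ref{lem:cell}).

\subsection{Balanced Weights}

The first lemma is a version of Forster's radial isotropic position \cite{Forster} that needs no general position assumption.

\begin{lemma}[Scaling]\label{lem:scale}
Let $M_1,\dots,M_n$ be positive semidefinite $r\times r$ matrices, and let $m_1,\dots,m_n>0$ sum to one. There are $s_1,\dots,s_n\geq0$, not all zero, such that $s_k^2M_k\preceq r\sum_lm_ls_l^2M_l$ for every $k$.
\end{lemma}

\begin{proof}
First let all $M_k$ be positive definite, and put $A(t):=\sum_km_ke^{t_k}M_k$. The function $\log\det A(t)-r\sum_km_kt_k$ is unchanged if a constant is added to all $t_k$, and it is coercive on $\{\max_kt_k=0\}$. So it has a global minimizer in this set. There its gradient vanishes, which means $e^{t_k}\tr(A(t)^{-1}M_k)=r$. Hence $e^{t_k}M_k\preceq rA(t)$, and $s_k^2:=e^{t_k}$ works, with $\max_ks_k=1$.

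In general, apply this to the matrices $M_k+\nu I$, and let $\nu\downarrow0$ along a sequence for which the $s_k$ converge.
\end{proof}

\begin{lemma}[Balanced Weights]\label{lem:balance}
Let $y\in T(\tau)$ and $\sigma:=\tau/(\rho+1)^2$. There are a subspace $E\subset\BR^{\rho+1}$ with a scalar product, and non-negative multiples $u_D\in E$ of the vectors $\ty_D$, such that $\bar u:=\BE_\mu u_D$ is a positive multiple of $\ty$ and
\begin{equation}\label{eq:balance}
|u_D|\leq1\quad\forall\,D,\qquad\quad\BE_\mu|\langle h,u_D\rangle|\geq\sigma|h|\quad\forall\,h\in E.
\end{equation}
\end{lemma}

\begin{proof}
Remove mass from $\mu$ in steps. As long as less than $\tau$ has been removed, $y$ is in the convex hull of the $y_D$ that retain positive mass. By Carath\'eodory's theorem, there is then a collection $I_k$ of at most $\rho+1$ such sets $D$ with
\[
\ty=\sum_{D\in I_k}a_{k,D}\,\ty_D,\qquad a_{k,D}\geq0.
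\]
Let $m_k$ be the least remaining mass in $I_k$, and subtract it from every member of $I_k$. Each step exhausts some $D$, so the process stops. At the end, $m:=\sum_km_k\geq\tau/(\rho+1)$ and $\sum_{k:D\in I_k}m_k\leq\mu(D)$.

Apply Lemma \ref{lem:scale} to $M_k:=\sum_{D\in I_k}a_{k,D}^2\ty_D\ty_D\tp$ with the weights $m_k/m$. Let $E$ be the range of $A:=\sum_k(m_k/m)s_k^2M_k$. Equip it with $\langle u,v\rangle:=u\tp A^{+}v/(\rho+1)$, where $A^+$ is the pseudo-inverse. The vectors $u_{k,D}:=s_ka_{k,D}\ty_D$ satisfy $u_{k,D}u_{k,D}\tp\preceq(\rho+1)A$, so they lie in the unit ball of $E$. Hence, for $|h|=1$,
\[
\sum_km_k\sum_{D\in I_k}|\langle h,u_{k,D}\rangle|\geq\sum_km_k\sum_{D\in I_k}\langle h,u_{k,D}\rangle^2=\frac{m}{\rho+1}\geq\sigma.
\]
Set $u_D:=\mu(D)^{-1}\sum_{k:D\in I_k}m_ku_{k,D}$. All terms of this sum are non-negative multiples of $\ty_D$, so \eqref{eq:balance} follows. Moreover, $\bar u=(\sum_km_ks_k)\ty$.
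\end{proof}

\subsection{Violated Samples}

Part (b) of the next lemma uses the mean of a radially isotropic family as an approximate centerpoint. The link between these two notions is also exploited in \cite{Cher}. Here the centerpoint must in addition survive subsampling.

\begin{lemma}[Sample Violations]\label{lem:viol}
Let $\BY_1,\dots,\BY_K\subset\BR^\rho$ be closed convex sets with a common point $y^0$, and let $R\geq0$. Suppose that every $y_D$ is a convex combination of points each of which lies outside at most $R$ of the sets $\BY_j$, $j\in D$. If $y\in T(\tau)$ lies outside $n$ of the $K$ sets, then
\begin{align*}
\text{(a)}\quad n&\leq(1+4\eta)\rho R/p+C_\eta\,\rho\bigl(\rho\log\rho+\log(1/\tau)\bigr),\\
\text{(b)}\quad n&\leq2(1+4\eta)\rho R/p+C_\eta\,\rho\log(\rho/\tau).
\end{align*}
\end{lemma}

\begin{proof}
Let $I:=\{j\mid y\notin\BY_j\}$. For $j\in I$, choose $h_j$ with $h_j\tp(z-y)<0$ for all $z\in\BY_j$. Call $h\in\BR^\rho$ a \emph{certificate} for $D$ if every $w$ with $h\tp w\geq0$ satisfies $h_j\tp w\geq0$ for more than $R$ indices $j\in D\cap I$.

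If $h$ is a certificate, every $z$ outside at most $R$ of the sets $\BY_j$, $j\in D$, has $h\tp(z-y)<0$. By convexity, $h\tp(y_D-y)<0$. Since $y\in T(\tau)$, no fixed $h$ is a certificate with probability greater than $1-\tau$. Each part is proved by constructing such an $h$ when its bound fails for a large enough $C_\eta$.

(a) Let $m:=\lfloor n/\rho\rfloor$ and shrink $I$ to $\rho m$ elements. Normalize $h_j\tp(y-y^0)=1$. The $h_j$ then lie in an affine space of dimension $\rho-1$; let $h$ be their centerpoint. Whenever $h\tp w\geq0$, the set $\{j\in I\mid h_j\tp w\geq0\}$ has at least $m$ elements. By Sauer's lemma there are at most $(em)^\rho$ such sets.

Put $t:=\rho\log(em)+\log(2/\tau)$. By \eqref{eq:bin}, with probability at least $1-\tau/2$ each of these sets meets $D$ in at least $(1-\eta)pm-t/\eta$ elements. If (a) fails, then $t\leq\eta^2pm$ and $(1-2\eta)pm>R$, so $h$ is a certificate on this event.

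(b) Apply Lemma \ref{lem:scale} to the matrices $h_jh_j\tp$, $j\in I$, with equal weights. Put $A:=\sum_js_j^2h_jh_j\tp$ and $h:=\sum_js_jh_j$. On the range of $A$, the vectors $v_j:=A^{-1/2}(s_jh_j)$ have $|v_j|^2\leq\rho/n$, and $\sum_jv_jv_j\tp$ is the identity. Split $I$ into $I_1,I_2$ by fair coins independent of $D$. For $k=1,2$, set
\[
G_k:=\sum_{j\in D\cap I_k}v_jv_j\tp,\qquad r_k:=\sum_{j\in I_k}(\mathbf 1_{j\in D}-p)v_j.
\]
By \eqref{eq:matrix}, the least eigenvalue of $G_k$ is at least $(1-\eta)p/2$, except with probability $\rho\exp(-\eta^2pn/(4\rho))$. When this holds, define
\[
\lambda_j:=1-v_j\tp G_k^{-1}r_{3-k}\qquad\text{for }j\in D\cap I_k.
\]
Condition on the split and on $D\cap I_k$. Then $\lambda_j-1$ is a combination of independent centered Bernoulli variables, whose squared coefficients sum to at most $|G_k^{-1}v_j|^2\leq16\rho/(p^2n)$. By \eqref{eq:hoeff} and a union bound, both eigenvalue bounds and all inequalities $|\lambda_j-1|\leq\eta$ hold, except with probability $4n\exp(-\eta^2p^2n/(8\rho))$. If (b) fails, this is less than $\tau$.

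On the good event, the definition of the $\lambda_j$ gives
\[
\sum_{j\in D\cap I}\lambda_jv_j=\sum_{j\in D\cap I}v_j-r_1-r_2=p\sum_{j\in I}v_j.
\]
Let $h\tp w\geq0$, and put $a_j:=s_jh_j\tp w=v_j\tp A^{1/2}w$. If $A^{1/2}w\neq0$, normalize it to length one. Then $|a_j|\leq\sqrt{\rho/n}$. Summing over $D\cap I$, one has $\sum a_j^2\geq(1-\eta)p$ and $\sum\lambda_ja_j=p\,h\tp w\geq0$. Therefore
\[
\sum\lambda_j\max\{a_j,0\}\geq\frac12\sum\lambda_j|a_j|\geq\frac{(1-\eta)^2p}{2}\sqrt{\frac n\rho}.
\]
So $a_j>0$ for at least $\frac{(1-\eta)^2pn}{2(1+\eta)\rho}\geq\frac{pn}{2(1+4\eta)\rho}>R$ indices $j\in D\cap I$. If instead $A^{1/2}w=0$, then $h_j\tp w=0$ whenever $v_j\neq0$. The trace of $G_1+G_2$ shows that $D$ contains at least $(1-\eta)pn/\rho>R$ such indices. Thus $h$ is a certificate on the good event.
\end{proof}

\subsection{Pools of Subsamples}

A deep point will be described by about $3\rho$ of the points $y_D$. For large $\rho$, that many typical sets $D$ cover almost all of $[K]$, so that no data are left for validation. The next lemma supplies sets that nearly fit into one small set $W$ and still detect every property that is not too rare under $\mu$. Its proof is an extrapolation of the kind used in the generalized jackknife \cite{SGO}.

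A \emph{pool} is a set $W\subset[K]$ together with \emph{members} $D_1,\dots,D_L\subset[K]$. It is \emph{sparse} if $|W|\leq2\eta K$ and $|D_m\setminus W|\leq2pK/(\rho+1)$ for all $m$.

\begin{lemma}[Pool]\label{lem:pool}
Let $0<\beta\leq1/2$. There is a random pool of size $L\geq1/\beta$, with $\log L\leq C\log\rho\,\log(1/\beta)$ and with a law depending only on $K,\rho,\eta,\beta$, such that:

(a) If $K\geq C_\eta\,\rho\log L$, the pool is sparse with probability at least $7/8$.

(b) Let $\Phi$ map the subsets of $[K]$ to positive semidefinite matrices of Frobenius norm at most one. If $\BE_\mu\Phi\succeq\beta I$, then $\sum_{m=1}^L\Phi(D_m)\succeq I$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Put $k:=\lceil\log_4(8/\beta^3)\rceil$, $\Lambda:=(2e(\rho+1))^k$, and $L:=\lceil32\Lambda^2/\beta^3\rceil$. Take the nodes $t_l:=1-l/(k(\rho+1))$ for $l=0,\dots,k$. Let $\lambda_l$ be the Lagrange weights for evaluating at $0$ the polynomial that interpolates at these nodes. Then
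\[
\sum_l|\lambda_l|\leq\sum_l\frac{(k(\rho+1))^k}{l!\,(k-l)!}\leq\Lambda.
\]
The number $b_n:=\sum_l\lambda_lt_l^n$ equals $1$ for $n=0$ and $0$ for $1\leq n\leq k$. For $n>k$, the interpolation remainder formula gives $|b_n|\leq\binom n{k+1}\leq2^n$.

Let $W$ contain each index independently with probability $\eta$. Given $W$, let $\nu_l$ be the law of the set that contains each $j$ independently with probability
\[
(1-t_l)p+t_l\,(p/\eta)\mathbf 1_{j\in W}.
\]
Draw the members independently from the mixture $\nu:=\sum_l|\lambda_l|\nu_l/\sum_l|\lambda_l|$. Under each $\nu_l$, an index outside $W$ has inclusion probability at most $p/(\rho+1)$. By \eqref{eq:bin}, sparsity fails with probability at most $e^{-\eta K/4}+Le^{-pK/(4(\rho+1))}$. This proves (a).

For (b), expand $\Phi$ in the orthonormal basis of $L^2(\mu)$:
\[
\Phi(D)=\sum_{S\subset[K]}\widehat\Phi_S\prod_{j\in S}\frac{\mathbf 1_{j\in D}-p}{\sqrt{p(1-p)}},\qquad\sum_S\|\widehat\Phi_S\|_F^2\leq1.
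\]
Then $\BE_{\nu_l}\Phi=\sum_S\widehat\Phi_S\,t_l^{|S|}\prod_{j\in S}\chi_j$, where $\chi_j:=\sqrt{p/(1-p)}\,(\mathbf 1_{j\in W}/\eta-1)$. The $\chi_j$ are independent and centered, with variance at most $p/\eta=1/16$. By orthogonality,
\[
\BE_W\Bigl\|\sum_l\lambda_l\BE_{\nu_l}\Phi-\BE_\mu\Phi\Bigr\|_F^2\leq\sum_{|S|>k}\|\widehat\Phi_S\|_F^2\,b_{|S|}^2\,16^{-|S|}\leq4^{-k}\leq\frac{\beta^3}8.
\]
By Markov's inequality, $\sum_l\lambda_l\BE_{\nu_l}\Phi\succeq(\beta/2)I$ except with probability $\beta/2$. Since every $\BE_{\nu_l}\Phi$ is positive semidefinite, this implies $\BE_\nu\Phi\succeq\beta I/(2\Lambda)$.

Given $W$, the average of the $\Phi(D_m)$ has mean squared distance at most $1/L$ from $\BE_\nu\Phi$. So it is within $\beta/(4\Lambda)$ of $\BE_\nu\Phi$, except with probability $16\Lambda^2/(L\beta^2)\leq\beta/2$. In that case $\sum_m\Phi(D_m)\succeq L\beta I/(4\Lambda)\succeq I$.
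\end{proof}

\subsection{The Cell Lemma}

The weights in Lemma \ref{lem:balance} can have any order of magnitude, so they cannot be rounded to a finite grid. They will instead be confined to a polyhedron with a short description. The following lemma is the vertical decomposition of computational geometry, cf.\ \cite{Ezra}.

\begin{lemma}[Prism]\label{lem:prism}
There is a rule that assigns a subset of $\BR^r$, called a \emph{prism}, to every list of $2r$ entries, each a linear inequality or blank, with the following property. If $s^\star$ belongs to the solution set $Z$ of a finite system of non-strict linear inequalities, then some list taken from this system has a prism $Z'$ with $s^\star\in Z'\subset Z$.
\end{lemma}

\begin{proof}
Use induction on $r$, the case $r=0$ being trivial. Write $s=(s',s_r)$. Each inequality is a lower bound $l(s')\leq s_r$, an upper bound $s_r\leq u(s')$, or free of $s_r$. Record the lower bound $l^\star$ that is largest at $s^\star$ and the upper bound $u^\star$ that is smallest at $s^\star$. Use a blank where there is none.

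Replace each lower bound by $l\leq l^\star$ and each upper bound by $u^\star\leq u$. The new system involves only $s'$, and it holds at $s^\star$. Let $Z''$ be a prism for it, and put
\[
Z':=\{s\mid s'\in Z'',\ l^\star(s')\leq s_r\leq u^\star(s')\},
\]
omitting blank bounds. Then $s^\star\in Z'\subset Z$. Each new inequality is determined by one old inequality and the two recorded entries, so $2r$ entries determine $Z'$. Lists that cannot be decoded in this way are assigned the empty set.
\end{proof}

Fix $\tau$, and put $\sigma:=\tau/(\rho+1)^2$ and $\beta:=\sigma^2/(16(\rho+1)^2)$. Take two independent pools from Lemma \ref{lem:pool}, and let $\CG:=L^{-2}\mathbb Z\cap[-L,L]$.

Suppose that $\ty_{A_1},\dots,\ty_{A_r}$ are linearly independent, for some sets $A_a\subset[K]$. Let $E$ be their span, and let $\xi_1,\dots,\xi_r$ be the associated coordinate functions on $E$. For $a\neq b$ and $s\in\BR^r$, put
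\begin{equation}\label{eq:ratio}
m_{ab}(D,s):=s_a-s_b+\log\bigl|\xi_a(\ty_D)/\xi_b(\ty_D)\bigr|.
\end{equation}
This is defined if $\ty_D\in E$ and both coordinates are non-zero.

\begin{definition}[Description, Cell]
A \emph{description} consists of (i) members $A_1,\dots,A_r$ of the first pool, where $r\leq\rho+1$; (ii) a list of $2r$ entries, each blank or a tuple $(a,b,D,g)$ with $D$ in the second pool and $g\in\CG$, which stands for the inequality $m_{ab}(D,s)\leq g$; and (iii) a vector $\bar\xi\in\CG^r$. If $Z'$ is the prism of the list, the \emph{cell} of the description is
\[
\Gamma:=\Bigl\{z\in\BR^\rho\Bigm|\tilde z\in E,\ \max_a\bigl|\lambda e^{s_a}\xi_a(\tilde z)-\bar\xi_a\bigr|\leq L^{-2}\text{ for some }\lambda>0,\ s\in Z'\Bigr\}.
\]
The cell is empty if the $\ty_{A_a}$ are dependent or a listed inequality is undefined.
\end{definition}

Since $L\geq(\rho+1)^2$, there are at most $L^{C\rho}$ descriptions. The cell of a given description depends on at most $3(\rho+1)$ of the points $y_D$.

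\begin{lemma}[Cell]\label{lem:cell}
Let $y\in T(\tau)$. With probability at least $7/8$ over the two pools, some cell $\Gamma$ satisfies $y\in\Gamma\subset T(\sigma/8)$.
\end{lemma}

\begin{proof}
Take $E$, $u_D$, and $\bar u$ from Lemma \ref{lem:balance}, and let $r:=\dim E$.

\emph{Step 1: a well-conditioned basis.} In orthonormal coordinates of $E$, \eqref{eq:balance} gives $\BE_\mu u_Du_D\tp\succeq\sigma^2I$. So, except with probability $\beta$, the sum of $u_Du_D\tp$ over the first pool dominates the identity. Choose members $A_1,\dots,A_r$ such that the vectors $v_a:=u_{A_a}$ span the largest volume. By Cramer's rule, every $u_D$ from this pool has coordinates in $[-1,1]$ in the basis $(v_a)$. For a unit vector $h$, one of these $u_D$ has $|\langle h,u_D\rangle|\geq1/L$, whence $\sum_a|\langle h,v_a\rangle|\geq1/L$.

This sum is the support function of the parallelepiped $\sum_a[-1,1]v_a$. Therefore every vector in the unit ball of $E$ has coordinates in $[-L,L]$ in the basis $(v_a)$. Define $s^\star$ by $v_a=e^{-s_a^\star}\ty_{A_a}$. The coordinates of $u$ in the basis $(v_a)$ are then $e^{s_a^\star}\xi_a(u)$.

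\emph{Step 2: regular sets.} Call $D$ \emph{regular} if, for each pair $(a,b)$ such that $m_{ab}(D,s^\star)$ is defined and non-positive, the second pool has a member $D'$ with
\begin{equation}\label{eq:regular}
m_{ab}(D,s^\star)\leq m_{ab}(D',s^\star)\leq0.
\end{equation}
Fix a pair. If $\mu\{m_{ab}(\cdot,s^\star)\leq0\}<\beta$, it makes a mass of less than $\beta$ irregular. Otherwise, let $t$ be the largest number with $\mu\{t\leq m_{ab}(\cdot,s^\star)\leq0\}\geq\beta$. This event does not depend on the second pool. Apply Lemma \ref{lem:pool}(b) to its indicator. Except with probability $\beta$, the second pool has a member in the event. The pair then makes only sets with $t<m_{ab}(D,s^\star)\leq0$ irregular, and these have mass less than $\beta$.

Altogether, except with probability $(1+r^2)\beta\leq1/8$, Step 1 succeeds and the irregular sets have mass at most $r^2\beta\leq\sigma/8$. Assume this from now on.

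\emph{Step 3: the cell.} Let $Z$ be the solution set of all inequalities $m_{ab}(D',s)\leq g$ that hold at $s^\star$, where $D'$ ranges over the second pool and $g$ over $\CG$. Choose a list whose prism satisfies $s^\star\in Z'\subset Z$. Let $\bar\xi\in\CG^r$ be a rounding of the coordinates of $\bar u$ in the basis $(v_a)$. The resulting cell $\Gamma$ contains $y$, because $\bar u$ is a positive multiple of $\ty$.

\emph{Step 4: stability under rescaling.} For $s\in Z$, define the invertible map $\Psi_su:=\sum_ae^{s_a}\xi_a(u)v_a$ on $E$. Note that $\Psi_{s^\star}$ is the identity. The claim is that, for regular $D$, some positive multiple $u_D'$ of $\Psi_su_D$ satisfies
\begin{equation}\label{eq:close}
|u_D'-u_D|\leq2r/L\leq\sigma/8.
\end{equation}
This is trivial if $u_D=0$. Otherwise, let $b$ index a coordinate of $u_D$ of largest modulus in the basis $(v_a)$, and put $u_D':=e^{s_b^\star-s_b}\Psi_su_D$. The $b$-th coordinate and all zero coordinates are unchanged. Any other coordinate $a$ has $m_{ab}(D,s^\star)\leq0$, and it changes by at most
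\begin{equation}\label{eq:change}
L\,\bigl|e^{m_{ab}(D,s)}-e^{m_{ab}(D,s^\star)}\bigr|.
\end{equation}
Take $D'$ as in \eqref{eq:regular}. The difference $m_{ab}(D',s)-m_{ab}(D,s)$ is non-negative and independent of $s$.

If $m_{ab}(D',s^\star)<-L$, then $m_{ab}(D',s)\leq-L$ on $Z$. Both exponentials in \eqref{eq:change} are then at most $e^{-L}\leq L^{-2}$. Otherwise, $m_{ab}(D',s^\star)$ lies between two neighboring points of $\CG$. As $m_{ba}=-m_{ab}$, the value $m_{ab}(D',s)$ lies between the same two points. The exponents in \eqref{eq:change} then differ by at most $L^{-2}$, and the exponentials by at most $2L^{-2}$. In both cases \eqref{eq:change} is at most $2/L$. Since $|v_a|\leq1$, this proves \eqref{eq:close}.

\emph{Step 5: depth of the cell.} Let $z\in\Gamma$, with associated $\lambda$ and $s$. Then $|\lambda\Psi_s\tilde z-\bar u|\leq2rL^{-2}\leq\sigma/8$. Write a closed half-space containing $z$ as $\{z'\mid\varphi(\tilde z')\geq0\}$, with $\varphi$ linear on $\BR^{\rho+1}$. If $\varphi$ vanishes on $E$, the half-space contains every $y_D$ with $u_D\neq0$. By \eqref{eq:balance}, these have mass at least $\sigma$.

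Otherwise, scale $\varphi$ so that $\varphi(u)=\langle h,\Psi_su\rangle$ on $E$ with $|h|=1$. Then $\langle h,\bar u\rangle\geq-\sigma/8$, and \eqref{eq:balance} gives
\[
\BE_\mu\max\{\langle h,u_D\rangle,0\}=\tfrac12\bigl(\BE_\mu|\langle h,u_D\rangle|+\langle h,\bar u\rangle\bigr)\geq\tfrac7{16}\sigma.
\]
Since $|u_D|\leq1$, the sets $D$ with $\langle h,u_D\rangle>\sigma/8$ have mass at least $5\sigma/16$. The regular ones among them have mass at least $\sigma/8$. For these, \eqref{eq:close} gives $\langle h,u_D'\rangle>0$, hence $\varphi(\ty_D)>0$. Thus $z\in T(\sigma/8)$.
\end{proof}

\section{Feasibility and Cost of the Aggregated Solution}\label{sec:upper}

The data are now random. First, the Cell Lemma is turned into a bound on true violation probabilities. This bound is then applied to the aggregated solution, and sample sizes are read off.

\subsection{The Depth Theorem}

Let $\BY(\delta)\subset\BR^\rho$ be arbitrary sets, not necessarily convex. Put $V(y):=\Pr[y\notin\BY(\delta)]$, and let $n(y)$ be the number of $j\in[K]$ with $y\notin\BY(\delta^{(j)})$.

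\begin{theorem}[Depth Theorem]\label{thm:depth}
Suppose that each $y_D\in\BR^\rho$ is a function of the samples $\delta^{(j)}$, $j\in D$. Let $\tau\in(0,1]$, $\tau':=\tau/(8(\rho+1)^2)$, and $\theta\in(0,1)$. With probability at least $1-\theta$, every $y\in T(\tau)$ satisfies
\begin{equation}\label{eq:depth}
(1-6\eta)K\,V(y)\leq\max_{z\in T(\tau')}n(z)+C_\eta\Bigl(\rho\log\rho\,\log\frac\rho\tau+\log\frac1\theta\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Draw the two pools independently of the data, and note that $\log L\leq C\log\rho\,\log(\rho/\tau)$. One may assume the lower bound on $K$ in Lemma \ref{lem:pool}(a), since otherwise \eqref{eq:depth} is trivial. Let $Q\leq L^{C\rho}$ bound the number of descriptions, and put $t:=\log(2Q/\theta)$.

Fix two sparse pools and a description. Let $U$ be the union of the at most $3(\rho+1)$ members named in it. By sparsity, $|U|\leq4\eta K+6pK\leq5\eta K$. Condition on the samples indexed by $U$. This fixes the cell $\Gamma$. If it is non-empty, pick $z\in\Gamma$ with $V(z)\geq\sup_\Gamma V-1/K$. The number of samples outside $U$ that $z$ violates is binomial, with mean at least $(1-5\eta)KV(z)$. By \eqref{eq:bin}, except with probability $e^{-t}$,
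\begin{equation}\label{eq:holdout}
(1-6\eta)K\sup_{\Gamma}V\leq\max_{\Gamma}n+1+t/\eta.
\end{equation}
Let $\mathcal E$ be the event that both pools are sparse and some non-empty cell fails \eqref{eq:holdout}. By a union bound, $\mathcal E$ has probability at most $\theta/2$.

Choose $C_\eta$ so that the last term of \eqref{eq:depth} is at least $1+t/\eta$. Now fix data for which some $y\in T(\tau)$ fails \eqref{eq:depth}. By Lemmas \ref{lem:pool}(a) and \ref{lem:cell}, with probability at least $5/8$ the pools are sparse and some cell satisfies $y\in\Gamma\subset T(\tau')$. That cell fails \eqref{eq:holdout}, so $\mathcal E$ occurs. By Fubini's theorem, such data have probability at most $(8/5)(\theta/2)\leq\theta$.
\end{proof}

\subsection{The Sampling Theorem}

\begin{theorem}[Sampling Theorem]\label{thm:sampling}
Under Assumptions \ref{ass:rank}--\ref{ass:iid}, let $\hat x$ be an aggregated solution as in Section \ref{sec:method}. With probability at least $1-\theta$, one has $c\tp\hat x\leq\Js(\alpha_1,\dots,\alpha_N)$, and for every $i\in[N]$ both
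\begin{align}
V_i(\hat x)&\leq(1+\gamma)\rho\alpha_i+\frac{C_\gamma\,\rho}{K}\Bigl((\rho+\log N)\log\rho+\log\frac1\theta\Bigr),\label{eq:sharp}\\
V_i(\hat x)&\leq2(1+\gamma)\rho\alpha_i+\frac{C_\gamma\,\rho}{K}\Bigl(\log(N\rho)\log\rho+\log\frac1\theta\Bigr).\label{eq:fast}
\end{align}
\end{theorem}

\begin{proof}
Let $x^\star$ attain $\Js(\alpha_1,\dots,\alpha_N)$. If both the data and $D\sim\mu$ are random, the number of $j\in D$ with $f_i(x^\star,\delta^{(j)})>0$ is binomial, with mean at most $p\alpha_iK$. By \eqref{eq:param} and \eqref{eq:bin}, $x^\star$ is infeasible for \eqref{eq:sub} with probability at most $\tau_0\theta/2$. By Markov's inequality, with probability at least $1-\theta/2$ the data satisfy
\[
\mu\{D\mid c\tp x_D>c\tp x^\star\}<\tau_0.
\]
Since $c\tp\hat x$ has depth at least $\tau_0$, it follows that $c\tp\hat x\leq c\tp x^\star$.

For each $i$, apply Theorem \ref{thm:depth} to $y_D:=P_ix_D$ and $\BY(\delta):=\{y\mid g_i(y,\delta)\leq0\}$, with $\tau=\tau_0$ and residual probability $\theta/(2N)$. The point $P_i\hat x$ lies in $T(\tau_0)$. By \eqref{eq:sub} and Assumption \ref{ass:feas}, Lemma \ref{lem:viol} applies with $R=R_i$ and depth $\tau'$, and it bounds the maximum in \eqref{eq:depth}. Moreover,
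\[
\frac{R_i}p\leq(1+\eta)\alpha_iK+C_\eta\log\frac{N\rho}\theta,\qquad
\log\frac\rho{\tau'}\leq C\log(N\rho),\qquad
\frac{(1+\eta)(1+4\eta)}{1-6\eta}\leq1+\gamma.
\]
Hence parts (a) and (b) of the lemma give \eqref{eq:sharp} and \eqref{eq:fast}, respectively.
\end{proof}

\subsection{Bounds on the Sample Size}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Take $\alpha_i=\ep/\kappa$ and $\theta=1/2$. For (b), use \eqref{eq:sharp} with $\gamma/2$ in place of $\gamma$. Its first term is at most $(1-\gamma/4)\ep$, and the stated sample size makes the second at most $\gamma\ep/4$. For (c), use \eqref{eq:fast} with $\gamma=1/4$. Its first term is at most $5\ep/6$. Since $N\geq\rho$, the stated sample size makes the second at most $\ep/6$.
\end{proof}

\begin{remark}[Linear Sample Size]\label{rem:linear}
For $\kappa\geq1+\gamma$, a standard argument gives $\Ks\leq C_\gamma(N\rho/\ep)\log(N\rho/\ep)$. Minimize the cost over the points of $\BX$ that violate at most $\ep K(1+\gamma/2)/(1+\gamma)$ samples of each constraint, with a lexicographic tie-break. By \eqref{eq:bin}, the optimizer at level $\ep/\kappa$ is such a point with high probability. By Helly's theorem in $\BR^{N\rho}$, the solution is the optimizer under at most $N\rho$ of the $NK$ sampled constraints. Its feasibility follows from \eqref{eq:bin}, applied to the remaining samples, and a union bound over these $(NK+1)^{N\rho}$ choices.
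\end{remark}

\section{Lower Bounds on the Sample Size}\label{sec:lower}

Both lower bounds hide a \emph{label} $v\in[S]$, and the decision is a vector of weights on the labels. Let
\[
\Sigma_S:=\Bigl\{x\in\BR^S\Bigm|x\geq0,\ \sum_vx_v\leq1\Bigr\},
\]
and let $e_v$ be the $v$-th unit vector. The large dimension is only a convenience, since the map $\Pi$ reduces any instance to dimension $N\rho+1$.

\subsection{Exposed Labels}

A method that does not know the label may try to hedge between several. The following construction defeats this with constraints of rank two. It is similar in spirit to the isolation lemma \cite{MVV}. It uses very large coefficients, which Assumption \ref{ass:rank} permits.

\begin{lemma}[Exposure]\label{lem:expose}
There are linear maps $Y_t:\BR^S\to\BR^2$ and affine functions $\varphi_{t,u}:\BR^2\to\BR$, for $t=1,2,\dots$ and $u\in[S]$, with the following properties. Say that $t$ \emph{exposes} $u$ at $x$ if $\varphi_{t,u}(Y_tx)<0$.

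(a) No label is exposed at $0$, and no label other than $v$ is exposed at $e_v$.

(b) At a probability vector with $s$ positive entries, all but at most $s$ indices $t$ expose some label.
\end{lemma}

\begin{proof}
Let $B_1:=16S$ and $B_{t+1}:=8SB_t^{2S}$. Writing $B=B_t$, define
\[
Y_tx:=\sum_vx_v\,(B^v,B^{2v}),\qquad\varphi_{t,u}(y):=1-(B+B^{-1})B^{-u}y_1+B^{-2u}y_2.
\]
Then $\varphi_{t,u}(0)=1$. For a probability vector $x$,
\[
\varphi_{t,u}(Y_tx)=\sum_vx_v\,\psi(B^{v-u}),\qquad\psi(z):=(z-B^{-1})(z-B).
\]
The value $\psi(B^{v-u})$ lies in $[0,1]$ for $v<u$ and in $[0,B^{2S}]$ for $v>u$. This proves (a).

The intervals $(8/B_{t+1},8/B_t]$ are disjoint, so at most $s$ of them contain an entry of $x$. Take any other $t$, and let $u$ be the largest label with $x_u>8/B_t$. It exists because some entry is at least $1/S$. All larger labels have $x_v\leq8/B_{t+1}=B^{-2S}/S$. Since $\psi(1)\leq-B/2$, it follows that $\varphi_{t,u}(Y_tx)\leq-4+1+1<0$.
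\end{proof}

\subsection{The Linear Bound}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Set
\[
q:=\min\{\rho,\lceil\kappa\rceil+1\},\qquad g:=\lfloor\rho/q\rfloor,\qquad s:=2q^2,\qquad H:=(N-s)g,\qquad M:=\Bigl\lfloor\frac H{2q}\Bigr\rfloor.
\]
Then $2\leq q\leq3\kappa$ and $H/(2q)\geq N\rho/(8q^2)\geq50$. Hence $M\geq50$ and $M\geq N\rho/(144\kappa^2)$. Let $S:=2^M$, and identify the labels with the strings in $\{0,1\}^M$.

\emph{Step 1: hash functions.} There are $H$ maps $\pi_{i,l}:[S]\to[q]$, indexed by $i\in[N-s]$ and $l\in[g]$, such that
\begin{equation}\label{eq:hash}
\sum_{i,l}|\pi_{i,l}(A)|>(q-1)H\qquad\text{for every set $A$ of $s$ labels.}
\end{equation}
This is the usual random construction of a list-recoverable code. Choose the maps uniformly at random, and fix $A$. There are at most $2^{qH}$ choices of image sets of total size at most $(q-1)H$. By the inequality of arithmetic and geometric means, each has probability at most $(1-1/q)^{Hs}$. So \eqref{eq:hash} fails for $A$ with probability at most $2^{qH}e^{-Hs/q}\leq e^{-Hs/(2q)}\leq e^{-Ms}$. As there are at most $2^{Ms}$ sets $A$, suitable maps exist.

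\emph{Step 2: the instance.} Let $\BX:=\Sigma_S$, with cost $-\sum_vx_v$. Let $z_{i,l,a}(x)$ be the total weight of the labels $v$ with $\pi_{i,l}(v)=a$. There are $N-s$ constraints called \emph{selectors}, indexed by $i$, and $s$ constraints called \emph{tests}, indexed by $t\in[s]$. The set $\Delta$ consists of a blank outcome and three further kinds of outcomes:
\begin{itemize}
\item A \emph{symbol} $(l,a)\in[g]\times[q]$. Selector $i$ requires $z_{i,l,a}(x)\leq0$.
\item A \emph{label} $v\in[S]$. Selector $i$ requires $z_{i,1,a}(x)\leq0$ for all $a\neq\pi_{i,1}(v)$.
\item A \emph{bit} $(j,b)\in[M]\times\{0,1\}$. Test $t$ requires $\varphi_{t,u}(Y_tx)\geq0$ for all $u$ with $u_j\neq b$.
\end{itemize}
In all other cases a constraint is void. Each constraint function is a maximum of affine functions. Selectors have rank at most $gq\leq\rho$, tests have rank at most two, and $x^0=0$ is always feasible.

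Draw a hidden label $v^\star$ uniformly. Given $v^\star$, let each symbol have probability $\ep/(\kappa g)$, each bit $(j,v_j^\star)$ probability $4\ep/M$, and the label $v^\star$ probability $\ep/M$. These probabilities sum to at most $8\ep$, and the rest goes to the blank outcome.

The point $e_{v^\star}$ violates each selector with probability $\ep/\kappa$, and it violates no test. Hence every $\kappa$-solution has cost $-1$, so it is a probability vector.

\emph{Step 3: a $\kappa$-solution has small support.} At a feasible point, each selector has at most $(q-1)g$ positive values $z_{i,l,a}$. If $q\geq\kappa+1$, this holds because at most $\kappa g$ symbols may be violated. Otherwise $q=\rho\geq\kappa$ and $g=1$. If all $q$ values were positive, the violation probability would then be $q\ep/\kappa+\ep/M>\ep$.

By \eqref{eq:hash}, a $\kappa$-solution therefore has fewer than $s$ positive entries. By Lemma \ref{lem:expose}(b), some test $t\in[s]$ exposes a label $u$. Choose the pair $(t,u)$ by a fixed rule from the output of the method alone. Test $t$ is violated by every bit $(j,v_j^\star)$ with $u_j\neq v_j^\star$. So the method can succeed only if $u$ and $v^\star$ differ in at most $M/4$ positions.

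\emph{Step 4: the data are insufficient.} Let $K\leq M/(100\ep)$. The data contain the label outcome with probability at most $1/100$. By Markov's inequality, they contain more than $M/4$ bits with probability at most $4/25$. Otherwise, given the data and the random choices of the method, at least $3M/4$ positions of $v^\star$ are independent and uniform. By \eqref{eq:hoeff}, $u$ is then within distance $M/4$ of $v^\star$ with probability at most $e^{-M/24}$.

Averaged over $v^\star$, the probability of success is thus at most $0.17+e^{-2}<1/2$. Hence $\Ks>M/(100\ep)$.
\end{proof}

\subsection{The Logarithmic Bound}

With separate samples, the rank and $\log N$ enter the sample size of a constraint as a sum \cite[Sec.\,4.2]{SFM}. The next argument shows that the total amount of data must contain their product.

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
Let $g:=\lfloor\rho/2\rfloor$ and $S:=\lfloor N/2\rfloor$. The decision is $(x^1,\dots,x^g)\in(\Sigma_S)^g$, and the cost is minus the sum of all entries. An outcome $\delta$ is a subset of $[g]\times[S]$. Constraint $t\in[N]$ requires $\varphi_{t,u}(Y_tx^l)\geq0$ for all $(l,u)\in\delta$. It has rank at most $2g\leq\rho$, and it always holds at the origin.

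Draw hidden labels $v_1,\dots,v_g$ independently and uniformly. Given these, let $\delta$ contain each pair $(l,u)$ with $u\neq v_l$ independently with probability $q:=8\ep/g\leq1/2$. The point $(e_{v_1},\dots,e_{v_g})$ is never violated. So, for any $\kappa$, a $\kappa$-solution consists of $g$ probability vectors.

At each of these vectors, at least $N-S\geq N/2$ indices $t\in[N]$ expose a label. Hence some $t$ exposes a label $u_l$ at $x^l$ for at least $g/2$ values of $l$. Choose $t$ and these labels by a fixed rule from the output alone. If at least $g/4$ of them satisfy $u_l\neq v_l$, then
\[
V_t\geq1-(1-q)^{g/4}\geq1-e^{-2\ep}>\ep.
\]
Success thus requires $u_l=v_l$ for at least $g/4$ values of $l$.

Given the data, $v_l$ is uniform on the labels that were never paired with $l$. Their number is $1+X$, where $X$ is binomial with $S-1$ trials and success probability $(1-q)^K\geq e^{-2qK}$. So any guess of $v_l$ is correct with probability at most $\BE[1/(1+X)]\leq e^{2qK}/S$. If
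\[
K\leq\frac{g\log(S/16)}{16\ep},
\]
this is at most $1/16$. By Markov's inequality, the probability of success is then at most $1/4$. Since $N\geq800$, the claim follows.
\end{proof}

\section{Example: Coupled Constraint Removal}\label{sec:example}

In the sampling-and-discarding approach of \cite[Sec.\,5]{SFM}, constraint $i$ has $K_i$ samples of its own. Of these, $R_i$ are removed by a rule that may depend on all samples. Suppose that the final solution violates every removed constraint. For a constraint of rank one with $R_i=0$, the Discarding Theorem \cite[Sec.\,5.2]{SFM} then asserts
\begin{equation}\label{eq:claimed}
\Pr[V_i>\ep]\leq(1-\ep)^{K_i}.
\end{equation}
The following example satisfies the hypotheses of that theorem but not \eqref{eq:claimed}. It does not concern the results of \cite{SFM} without removal.

\subsection{Problem Statement}

Minimize $-x_2$ over $\BX=[-2,2]\times[0,1]$, with
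\[
f_1(x,\delta)=|x_1-\delta_1|-1,\qquad f_2(x,\delta)=|x_1-\delta_2x_2|.
\]
Here $\delta_1$ is uniform on $[-\frac12,\frac12]$ and $\delta_2$ is uniform on $[-2,2]$. The origin is always feasible, and the first constraint has rank one. Take $K_1,K_2\geq2$, $R_1=0$, and $R_2=K_2-1$.

Let $a$ and $b$ be the least and greatest values of $\delta_1$ sampled for the first constraint. They confine $x_1$ to $[b-1,a+1]$. Of the values $\delta_2$ sampled for the second constraint, retain the one of largest modulus in this interval. If there is none, retain the first.

\subsection{Violation Probability}

The final solution has $x_2>0$, and $x_1/x_2$ equals the retained value. Hence it almost surely violates all removed constraints. If the retained value lies in the interval, then $x_2=1$ and $V_1(x)=\max\{|x_1|-\frac12,0\}$. As $K_2\to\infty$, this converges almost surely to $\max\{a+\frac12,\frac12-b\}$. For $0<\ep<1/2$, it follows that
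\[
\Pr[V_1>\ep]\longrightarrow2(1-\ep)^{K_1}-(1-2\ep)^{K_1}>(1-\ep)^{K_1}.
\]
So \eqref{eq:claimed} fails for large $K_2$. The reason is that conditioning on the samples of the second constraint does not fix which of them is retained.

A change of constants cannot repair the theorem for ranks of two or more. For $\kappa\leq\rho-1$, the label outcome can be deleted from the proof of Theorem \ref{thm:main}(a). Consider a method that sees each sample only through the constraint to which it is assigned, as optimal removal does. It learns about $v^\star$ only from the samples of the $2q^2$ tests. By Step 4, these few constraints of rank two need more than $M/(100\ep)$ samples between them, a number that grows linearly with $N$.

\appendix
\section{Standard Tools}\label{sec:tools}

The \emph{centerpoint theorem} \cite{Rado} states that, for every probability distribution on an affine space of dimension $m$, some point of that space has depth at least $1/(m+1)$. By \emph{Sauer's lemma} \cite[Ch.\,10]{Mat}, vectors $h_1,\dots,h_n\in\BR^\rho$ with $n\geq\rho$ give rise to at most $(en/\rho)^\rho$ sets of the form $\{j\mid h_j\tp w\geq0\}$.

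Let $X$ be binomial with mean $m$, and let $t>0$ and $0<\eta\leq1$. The inequalities of Bernstein and Chernoff \cite[Ch.\,2]{BLM} imply
\begin{equation}\label{eq:bin}
\Pr\bigl[X>(1+\eta)m+t/\eta\bigr]\leq e^{-t},\qquad\Pr\bigl[X<(1-\eta)m-t/\eta\bigr]\leq e^{-t}.
\end{equation}
The first bound also holds if the mean is at most $m$. In particular, $\Pr[X>2m]\leq e^{-m/4}$.

For independent Bernoulli variables $X_j$ and real numbers $a_j$, \emph{Hoeffding's inequality} \cite[Ch.\,2]{BLM} reads
\begin{equation}\label{eq:hoeff}
\Pr\Bigl[\sum_ja_j(X_j-\BE X_j)\geq t\Bigr]\leq\exp\Bigl(-2t^2\big/\sum_ja_j^2\Bigr).
\end{equation}

Finally, let $G$ be a sum of independent positive semidefinite $r\times r$ matrices of operator norm at most $b$, with $\BE G=mI$. The \emph{matrix Chernoff bound} \cite{Tropp} gives
\begin{equation}\label{eq:matrix}
\Pr\bigl[\lambda_{\min}(G)\leq(1-\eta)m\bigr]\leq r\exp\bigl(-\eta^2m/(2b)\bigr).
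\end{equation}

\end{document}
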